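# The Exact Advantage of Adaptive over Fixed Features for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adaptive estimators, such as deep networks, can gain over fixed-feature (kernel or sieve) estimators in nonparametric instrumental variable regression. No link, source or identification condition is imposed. For every ball of bounded functions in a Besov space $B^s_{p,q}([0,1]^d)$ with $s>d(1/p-1/2)_+$, we find in closed form all pairs of minimax and fixed-feature rate exponents that some instrument can produce. There are three regimes. For $p\ge2$, the two exponents always agree. For $1\le p<2$, they differ by at most a bounded factor, along a frontier that changes shape below the continuity threshold $s=d/p$. For $p<1$, there are instruments for which no fixed-feature method is uniformly consistent, while an adaptive estimator converges at a polynomial rate, which can be nearly parametric.

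## 1 Introduction

Nonparametric instrumental variable (NPIV) regression concerns the model
$$Y=f_{\rm str}(X)+\xi,\qquad \mathbb E[\xi\mid Z]=0,$$
where the treatment $X$ may be correlated with $\xi$ (Newey and Powell, 2003). The instrument $Z$ reveals the structural function only through the operator $Tf=\mathbb E[f(X)\mid Z]$. Sieve and kernel methods invert $T$ using a fixed dictionary (Chen and Reiss, 2011; Singh et al., 2019). Deep feature IV regression (DFIV; Xu et al., 2021) learns the dictionary.

Kim et al. (2025) asked when learning the features improves the rate. For $f_{\rm str}\in B^s_{p,q}([0,1]^d)$ with $p<2$, and ill-posedness of degree $\gamma$, they compare
$$n^{-\frac{2s}{2s+2\gamma+d}}\ \text{ for DFIV}\qquad\text{with}\qquad n^{-\frac{2(s-\Delta)}{2(s-\Delta)+2\gamma+d}}\ \text{ for fixed features},\tag{1}$$
where $\Delta=d(1/p-1/2)_+$. The comparison rests on link conditions, which prescribe how $T$ contracts each resolution level. The resulting gap is the one already known from ordinary regression, shifted by $\gamma$.

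Their extended link condition points to a second source of advantage: an instrument might preserve sparse functions while nearly annihilating dense ones. This raises two questions. Can the instrument itself widen the gap between adaptive and fixed features? If so, by how much?

**Table 1.** The largest minimax exponent $a^*(b)$ among all instruments whose best fixed-feature rate is $n^{-b}$. Every exponent between $b$ and $a^*(b)$ also occurs.

| Regime | $a^*(b)$ | $a^*(0)$ |
|---|---|---|
| $p\ge2$ | $b$ | $0$ |
| $1\le p<2$, $s\ge d/p$ | $\dfrac{sb}{s-\Delta+\Delta b}$ | $0$ |
| $1\le p<2$, $s<d/p$ | $\dfrac{(sp+2\Delta)b}{sp+2\Delta b}\wedge\dfrac{\Delta+db}{\Delta+d}\wedge\dfrac{2s}{2s+d}$ | $0$ |
| $p<1$, $s\ge d/p$ | $1-\dfrac{2(s-\Delta)+2d}{2s+d}\cdot\dfrac{2(s-\Delta)(1-b)}{2(s-\Delta)+db}$ | $\dfrac{2d(1/p-1)}{2s+d}$ |
| $p<1$, $s<d/p$ | see (3) | $\dfrac{2s(1-p)}{2s+d}$ |

**Our contributions.** We answer both questions over the full range of Besov parameters considered by Kim et al.

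- We prove that every instrument obeys the bound in Table 1 (Theorem 3.2).
- We realize every pair of exponents allowed by this bound with an actual joint law of $(X,Z)$ (Theorem 3.3).
- We show that (1) is the largest possible gap when $1\le p<2$ and $s\ge d/p$. Larger gaps occur when $s<d/p$ or $p<1$. For $p<1$, adaptivity can decide whether uniform consistency is possible at all (Section 4).

Section 2 defines the problem, and Sections 3 and 4 state the results. Section 5 outlines the proofs, which are given in full in the appendix.

### 1.1 Comparison with Existing Works

**Rates for NPIV.** Minimax rates are classically derived under link or source conditions (Hall and Horowitz, 2005; Chen and Reiss, 2011). Recent kernel and neural analyses also use link conditions (Meunier et al., 2024; Baquet and Van Bever, 2026; Kang et al., 2026). We instead compare two families of estimators over all instruments.

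**Linear and nonlinear estimation.** For direct observations, linear estimators are suboptimal when $p<2$ (Donoho and Johnstone, 1998). Suzuki (2019) and Hayakawa and Suzuki (2020) used this to explain the success of deep networks. Donoho (1995) obtained the pair (1), for sufficiently large $s$, for operators with a wavelet–vaguelette decomposition. Cai and Low (2004) showed that linear estimators of functionals can perform poorly on nonconvex classes.

The closest result for arbitrary operators is due to Juditsky and Nemirovski (2018). They prove that linear estimators are nearly optimal on ellitopes, which essentially gives our case $p\ge2$ in a Gaussian sequence model. Neykov (2025) studies bodies of type 2, which exclude $\ell_p$ balls with $p<2$. To our knowledge, neither a universal frontier for $p<2$ nor operators attaining its new parts were known.

**Borrowed tools.** We use the quadratic hull of Donoho, Liu and MacGibbon (1990) and an estimate in the spirit of computing type constants with few vectors (Tomczak-Jaegermann, 1989). We also use moment matching (Lepski et al., 1999) and tensor products of Kashin subspaces (Indyk and Szarek, 2010). The role of such subspaces in sparse recovery comes from compressed sensing (Donoho, 2006). Our estimator is a polyhedral estimate (Juditsky and Nemirovski, 2020), related to the Dantzig selector (Candès and Tao, 2007).

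## 2 Background and Problem Setting

### 2.1 Instrumental Variable Regression

An *instrument* is any joint law of $(X,Z)$ with $X$ uniform on $\mathcal X=[0,1]^d$. The range of $Z$ is arbitrary. The operator $T$ is a contraction in both $L^2$ and $L^\infty$, and unsubscripted norms are $L^2$, Euclidean or operator norms.

The model has the reduced form $Y=Tf_{\rm str}(Z)+\eta$ with $\mathbb E[\eta\mid Z]=0$. The data are a Stage 1 sample $\mathcal D_1$ from $(X,Z)$ and an independent Stage 2 sample $(y_i,z_i)_{i=1}^n$ from $(Y,Z)$.

**Assumption 1 (noise).** $\eta$ is standard normal and independent of $Z$.

Our upper bounds on risk use only $\mathbb E[\eta^2\mid Z]\le1$. All results are therefore unchanged if the worst case is also taken over such noise laws.

**Assumption 2 (structural function).** For some $0<p,q\le\infty$ and $s>\Delta=d(1/p-1/2)_+$,
$$f_{\rm str}\in\mathcal F:=\{f:\|f\|_{B^s_{p,q}(\mathcal X)}\le1,\ \|f\|_\infty\le1\}.$$

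### 2.2 Fixed-feature Estimators

Following Kim et al., we represent fixed-feature methods by the class of *linear IV estimators*,
$$\hat f(x)=\sum_{i=1}^nu_i(x;z_1,\dots,z_n,\mathcal D_1)\,y_i.$$
This class contains sieve and kernel IV with any dictionary and tuning chosen without the outcomes. For a given instrument, define
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,\qquad \mathcal R^L_n=\inf_{\hat f\text{ linear}}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2.$$
In both infima the estimator may depend on the instrument. This is the limit of abundant Stage 1 data, and it is the setting in which the fixed-feature bound in (1) is proved.

**Definition 2.1.** The *exponents* of an instrument are
$$a=\liminf_{n\to\infty}\frac{-\log\mathcal R_n}{\log n},\qquad b=\liminf_{n\to\infty}\frac{-\log\mathcal R^L_n}{\log n}.$$

## 3 Theoretical Analysis of Arbitrary Instruments

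### 3.1 The Fixed-feature Risk

The linear risk is determined by second moments. Call a positive semidefinite operator $\Sigma$ on $L^2(\mathcal X)$ *admissible* if $\Sigma\preceq\mathbb E[D\otimes D]$ for some random $D$ taking finitely many values in $\mathcal F$. By Jensen's inequality, allowing values in the convex hull of $\mathcal F$ gives the same operators.

**Proposition 3.1 (linear risk).** *For every instrument, $\mathcal V_n/4\le\mathcal R_n^L\le2\mathcal V_n$, where*
$$\mathcal V_n=\sup\{\operatorname{tr}\Sigma:\ \Sigma\text{ admissible},\ \|T\Sigma T^*\|\le1/n\}.$$

This is a random-design version of the quadratic hull principle. It is proved in Appendix B.

### 3.2 The Attainable Region

Put $\bar\Delta=\Delta\wedge\frac d2$ and $\nu=(1/p-1)_+$, and define
$$t=(s-\Delta)\vee\frac{s(p\wedge2)}2,\qquad \bar s=(s-\nu d)\vee s(p\wedge1),\qquad a_0=\frac{2s}{2s+d},\qquad b_0=\frac{2t}{2t+d}.$$
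Here $t$ is the $L^2$ smoothness of $\mathcal F$, and $\bar s$ is the $L^{p\vee1}$ smoothness of its convex hull. The pair $(a_0,b_0)$ corresponds to ordinary regression. For $0\le b\le b_0$, set
$$\kappa=\frac{bd}{2t}\wedge\frac12,\qquad c=\frac{2\bar\Delta}{d}\kappa+\min\Big\{\frac{2(s-\bar s)}{2\bar s+d}(1+\kappa),\ \nu\Big(1+\kappa-\frac{\kappa d}{sp}\Big)\Big\},\tag{2}$$
$$a^*(b)=a_0\wedge\frac{b+c}{1+c}.\tag{3}$$
The minimum in (2) vanishes when $p\ge1$. Substituting each regime into (3) gives Table 1.

**Theorem 3.2 (limit on separation).** *Under Assumptions 1 and 2, the exponents of every instrument satisfy*
$$0\le b\le b_0,\qquad b\le a\le a^*(b).\tag{4}$$

The proof, in Appendix C, uses only that $T$ is bounded on $L^2$ and $L^\infty$. It therefore also covers any $X$ with a bounded density, as well as other indirect regression problems.

**Theorem 3.3 (attainability).** *For every $(a,b)$ satisfying (4), there is an instrument with*
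$$\mathcal R_n=n^{-a+o(1)}\qquad\text{and}\qquad\mathcal R^L_n=n^{-b+o(1)}.$$
*If $b=0$, it can be chosen so that $\inf_n\mathcal R_n^L>0$.*

The instrument is constructed in Appendix D. It does not depend on $n$, and $Z$ takes countably many values. Together, the two theorems show that (4) is exactly the set of attainable pairs.

## 4 Regimes of Separation

Each statement below follows by evaluating (3).

**Corollary 4.1 (no separation).** *If $p\ge2$, then $a=b$ for every instrument.*

**Corollary 4.2 (bounded separation).** *If $1\le p<2$ and $s\ge d/p$, every instrument satisfies*
$$\frac a{1-a}\le\frac s{s-\Delta}\cdot\frac b{1-b}.$$
*The nonzero pairs on this frontier are exactly those in (1), with $\gamma\ge0$, and all are attained.*

Thus, if some estimator reaches $L^2$ error $\varepsilon$ with $\varepsilon^{-2-A}$ outcomes for all small $\varepsilon$, a linear estimator does so with $\varepsilon^{-2-As/(s-\Delta)-o(1)}$ outcomes.

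**Remark 4.3 (link conditions).** Kim et al. obtain (1) from their Assumptions 3 and 6 with $\gamma_0=\gamma_1=\gamma$. For uniform $X$, these assumptions force $\gamma=0$.

To see this, take a compactly supported spline wavelet $\psi$ (Chui and Wang, 1992) of resolution $\lceil C^*k\rceil$, where $C^*>1$ is their constant. It is a combination of boundedly many B-splines and is orthogonal to all coarser ones. The two assumptions give
$$2^{-\gamma_0k}\lesssim\|T\psi\|/\|\psi\|\lesssim2^{-\gamma_1C^*k},$$
so $\gamma_0\ge C^*\gamma_1$. Theorem 3.3 realizes the mechanism behind their Assumption 6 by dropping the forward link condition.

**Corollary 4.4 (discontinuous targets).** *If $1\le p<2$ and $s<d/p$, there is an instrument with*
$$a=a_0\qquad\text{and}\qquad b=\frac{2s-\Delta}{2s+d}<b_0.$$

For this instrument, adaptive estimators keep the exponent of unconfounded regression. Fixed features fall polynomially behind even their own regression rate.

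**Corollary 4.5 (unbounded separation).** *If $p<1$, there is an instrument with $\inf_n\mathcal R_n^L>0$ and*
$$\mathcal R_n=n^{-\frac{2(1-p)(s\wedge d/p)}{2s+d}+o(1)}.$$
*No instrument with $b=0$ has a larger minimax exponent. If $p\ge1$, then $b=0$ implies $a=0$.*

At $s=d/p$ the exponent equals $2(1-p)/(2+p)$, which tends to one as $p\to0$.

**Remark 4.6 (neural estimators).** The estimator in Theorem 3.3 takes values in $\mathcal F$. By Suzuki (2019, Proposition 1), its output can be replaced by a ReLU network of polynomial size without changing the rate.

For $a>0$, Lemma D.3 also gives $\|D\|\le\|TD\|^{a-o(1)}$ as $\|TD\|\to0$, uniformly over any fixed multiple of $\mathcal F$. On these instruments, any estimator with bounded Besov and sup norms and a polynomial projected rate therefore has a polynomial $L^2$ rate.

## 5 Proof Sketch

**The limit.** Suppose $\mathcal R_n^L\approx n^{-b}$. Proposition 3.1 yields a hypercube $\sum_{i\le k}\pm g_i$ of squared radius $n^{-b}$ whose signs cannot be recovered from $n$ outcomes. The cube is admissible in second moment, but it may lie far outside $\mathcal F$.

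If shrinking by a factor $\tau$ brings it inside $\mathcal F$, then
$$\mathcal R_{n\tau^2}\gtrsim n^{-b}\tau^{-2}.$$
We show that $\tau^2\approx n^c$ suffices, which explains (3).

The difficulty is that fine levels of the cube cannot simply be discarded. They may cancel its coarse levels under $T$. We control their size through the rank $k$. When $p<1$, we also replace small coefficients by rare spikes, matching moments so that the data cannot detect the change.

**The construction.** We hide from $T$ a subspace whose elements are spread out at every resolution, but whose covariance is dominated by that of concentrated functions. Linear estimators cannot use this distinction. A nonlinear estimator can, because a spread-out element of $\mathcal F$ must be small. The subspace is defined by local constraints, which lets us realize $T$ as a conditional expectation.

## 6 Conclusion

We determined all pairs of adaptive and fixed-feature rate exponents in NPIV regression over bounded Besov balls. The answer changes at $p=2$, at $p=1$ and at $s=d/p$.

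The results concern exponents and treat the first stage as known. The extremal instruments are constructed for the purpose, and we do not claim that DFIV itself attains the frontier on them. The corresponding region with a limited Stage 1 sample remains open.

# Appendix

## A Preliminaries

**Throughout the appendix, $s,\bar s,t,\Delta,\bar\Delta$ denote the quantities of the main text divided by $d$.** The formulas of Section 3.2 then hold with $d=1$. Constants $C$ may change from line to line, and $\bar p=p\vee1$.

Suppose $p<2$. If $sp\ge1$, then $t=s-\Delta\ge\frac12$ and $\bar s=s-\nu$. If $sp<1$, then $t=sp/2$ and $\bar s=s(p\wedge1)$. It follows that
$$\bar s-t=\bar\Delta\,(1\wedge2t),\tag{5}$$
which also holds trivially for $p\ge2$. If $p<1$, then $\bar s\ge sp>1-p/2$.

We use one standard testing bound (Tsybakov, 2009, Theorem 2.2). Any test between two laws at Kullback–Leibler divergence at most $K$ has average error at least $e^{-K}/4$.

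### A.1 Wavelet Bodies

Take a sufficiently regular boundary-corrected orthonormal wavelet basis $(\psi_\lambda)$ of $L^2(\mathcal X)$ (Cohen et al., 1993; Cohen, 2003, Chapter 3). Index its levels $\Lambda_J$ by $J=2^{jd}$, $j\ge j_0$, placing the scaling functions in the first level. Write $f_J=(f_\lambda)_{\lambda\in\Lambda_J}$ for the coefficients of $f$. Then
$$|\Lambda_J|\asymp J,\qquad \max_{\lambda\in\Lambda_J}\|\psi_\lambda\|_1\lesssim J^{-1/2},\qquad \sup_x\sum_{\lambda\in\Lambda_J}|\psi_\lambda(x)|\lesssim J^{1/2},\tag{6}$$
and the Besov norm is equivalent to the $\ell_q$ norm of $(J^{s+1/2-1/p}\|f_J\|_p)_J$.

Let $x^\dagger$ be $x$ with its first coordinate shifted by $\frac12$ modulo one. Call $f$ *odd* if $f(x^\dagger)=-f(x)$. Pair the interior wavelets in the left half of $\mathcal X$ with their interior translates in the right half, and replace each pair by its normalized sum and difference. The properties above are preserved. For $j_0$ large, a fixed positive fraction of each level is now odd.

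Define
$$K_J=\{\theta:\|\theta\|_p\le J^{1/p-1/2-s},\ \|\theta\|_\infty\le J^{-1/2}\},$$
and define $\bar K_J$ in the same way with $(\bar p,\bar s)$ in place of $(p,s)$. We use three facts.

- **(W1)** If $f\in\mathcal F$, then $f_J\in CK_J\subset C\bar K_J$ and $\|f_J\|\lesssim J^{-t}$.
- **(W2)** Put $C_0=2/(q\wedge1)$. If $f_J\in(\log J)^{-C_0}K_J$ for all $J$, then $f\in C\mathcal F$. The logarithm is unnecessary if only one level is nonzero.
- **(W3)** We have $\bar K_J\subset2\operatorname{conv}K_J$, and $K_J$ contains a vector of norm $\gtrsim J^{-t}$.

The first two follow from (6), the norm equivalence and Hölder's inequality. For (W3), use flat vectors when $p\ge2$. When $p<2$, use vectors with one entry $\pm J^{-t}$ if $sp\ge1$, and vectors with $\lfloor J^{1-sp}\rfloor$ entries $\pm J^{-1/2}$ otherwise. For $p<1$ their convex hull contains $\frac12\bar K_J$, and for $p\ge1$ we have $\bar K_J=K_J$.

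### A.2 Computing the Exponent

For real $n,J\ge1$ and $k=n^\kappa$, define
$$\beta_k(J)=k^{\bar\Delta}J^{-\bar s}\wedge J^{-t},\qquad \tau_n(J)=J^s\beta_k(J)\big(1\wedge\beta_k(J)\sqrt{n/J}\big)^\nu.$$

**Lemma A.1.** *Let $0\le b\le b_0$.*

1. *For all $J\ge1$, $\tau_n(J)\le n^{c/2}$. If $p<1$, then also $c\ge\kappa$.*
2. *Let $p<2$. Then $\beta_k(J)=J^{-t}$ for $J\le n^{b/(2t)}$. Moreover, for some $\iota\ge\kappa$ independent of $n$, the point $J_1=n^\iota$ satisfies*
$$\tau_n(J_1)=n^{c/2},\qquad k/n\le\beta_k(J_1)^2\le n^{-b}.$$

*Proof.* (1) If $p\ge1$, then $\tau_n(J)\le k^\Delta=n^{c/2}$. Let $p<1$, and put $\nu'=2(s-\bar s)/(2\bar s+1)\le\nu$. Then $c=c_1\wedge c_2$, where
$$c_1=\kappa+\nu'(1+\kappa),\qquad c_2=\kappa+\nu\big(1+\kappa-\kappa/(sp)\big).$$
Both are at least $\kappa$, because $sp>\frac12$.

The bounds $(1\wedge x)^\nu\le x^{\nu'}$ and $\beta_k(J)\le\sqrt kJ^{-\bar s}$ give
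$$\tau_n(J)^2\le k^{1+\nu'}n^{\nu'}=n^{c_1}.$$
If $sp\ge1$, then $\bar s\ge1$, so $\nu'\le2\nu/3$ and $c_1\le c_2$.

If $sp<1$, put $\vartheta=1-(1-p)/(sp)\in[0,1]$. The geometric mean of the two branches gives $\beta_k(J)\le k^{\vartheta/2}J^{-sp(1+\vartheta)/2}$. Hence
$$\tau_n(J)^p\le J^{sp}\beta_k(J)(n/J)^{(1-p)/2}\le k^{\vartheta/2}n^{(1-p)/2}=n^{pc_2/2}.$$

(2) By (5), the branches of $\beta_k$ cross at $n^{\iota_1}$, where $\iota_1=\kappa/(1\wedge2t)$. The branch $J^{-t}$ is active below this point. We have
$$b\le2t\iota_1=\kappa(1\vee2t)\le1-\kappa.\tag{7}$$
The right inequality follows from $\kappa\le\frac12\wedge\frac1{2t+1}$. The left one is clear if $\kappa=b/(2t)$. Otherwise $\kappa=\frac12$ and $2t<1$, so $b\le b_0<\frac12$. This proves the first claim.

If $p\ge1$, take $\iota=\iota_1$. Then $\tau_n(J_1)=k^\Delta$, and (7) gives the bounds on $\beta_k(J_1)$.

If $p<1$, take $\iota=\iota_1\vee\iota_2$ with $\iota_2=(1+\kappa)/(2\bar s+1)$. The upper bound on $\beta_k(J_1)$ follows from (7). There are two cases.

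- If $\iota=\iota_2$, then $\beta_k(J_1)^2=J_1/n\ge k/n$ and $\tau_n(J_1)^2=n^{c_1}$.
- If $\iota_1>\iota_2$, then $sp<1$, since $sp\ge1$ would give $2\bar s\kappa\le1$ and hence $\iota_2\ge\kappa=\iota_1$. Now $J_1^{sp}=k$ and $k/n\le\beta_k(J_1)^2=1/k\le J_1/n$. This gives $\tau_n(J_1)^2=n^{c_2}$.

In both cases $\tau_n(J_1)\ge n^{c/2}$, and part (1) gives equality. ∎

## B Proof of Proposition 3.1

**Lower bound.** Let $\Sigma=\sum_jg_j\otimes g_j\preceq\mathbb E[D\otimes D]$ satisfy $\|T\Sigma T^*\|\le1/n$. The risk of a linear estimator at $f$ is $B(f)+\mathbb E\sum_i\|u_i\|^2$, where
$$B(f)=\mathbb E\Big\|\sum_iu_iTf(z_i)-f\Big\|^2.$$
If the worst-case risk is finite, $B$ is a nonnegative quadratic form on the span of the values of $D$. Hence $\sup_{\mathcal F}B\ge\sum_jB(g_j)\ge\frac12\sum_jB(g_j)$.

Put $w(z)=\sum_jTg_j(z)\,g_j$. Expanding $B$ and dropping its quadratic term bounds the worst-case risk below by
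$$\tfrac12\operatorname{tr}\Sigma+\mathbb E\sum_i\big(\|u_i\|^2-\langle u_i,w(z_i)\rangle\big)\ge\tfrac12\operatorname{tr}\Sigma-\tfrac n4\mathbb E\|w(Z)\|^2.$$
Finally, $\mathbb E\|w(Z)\|^2=\|T\Sigma\|_{\rm HS}^2\le\operatorname{tr}\Sigma/n$.

**Upper bound.** A finite-rank operator $Ug=\mathbb E[u(Z)g(Z)]$ defines the estimator $n^{-1}\sum_iu(z_i)y_i$. Since $\mathbb E[Y^2\mid Z]\le2$, its risk is at most $2F(U,f)$, where
$$F(U,f)=\|UTf-f\|^2+\|U\|_{\rm HS}^2/n.$$
For $S=\mathbb E[D\otimes D]$, the ridge regression formula gives $\min_U\mathbb EF(U,D)=\operatorname{tr}\Sigma$, with
$$\Sigma=S^{1/2}(I+nS^{1/2}T^*TS^{1/2})^{-1}S^{1/2}.$$
This operator satisfies $\Sigma\preceq S$ and $\|T\Sigma T^*\|\le1/n$, so the minimum is at most $\mathcal V_n\le1$.

Now let $\mathcal F'$ be a finite net of the totally bounded set $\mathcal F$. The finite-dimensional minimax theorem gives $U$ with $\max_{\mathcal F'}F(U,\cdot)\le\mathcal V_n$. Then $\|U\|_{\rm HS}^2\le n$, so $F(U,\cdot)$ is Lipschitz on $\mathcal F$ with a constant independent of the net. Let the mesh tend to zero. ∎

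## C Proof of Theorem 3.2

Clearly $0\le b\le a$. The bound $a\le a_0$ is Assouad's lemma applied to $C^{-1}n^{-1/2}\sum_{\lambda\in\Lambda_J}\pm\psi_\lambda$ with $J\asymp n^{1/(2s+1)}$, using $\|T\psi_\lambda\|\le1$.

For $b\le b_0$, apply random signs and a random permutation to the vector in (W3). This shows that $C^{-1}J^{-2t-1}$ times the projection onto level $J$ is admissible. Taking $J\asymp n^{1/(2t+1)}$ gives $\mathcal V_n\gtrsim n^{-b_0}$.

It remains to prove $a\le(b+c)/(1+c)$.

### C.1 Two Lemmas

**Lemma C.1 (low-rank covariances).** *Suppose vectors $g_1,\dots,g_k$ and a finitely valued random vector $D$ satisfy $\sum_ig_ig_i^\top\preceq\mathbb E[DD^\top]$. Put $\sigma_\lambda^2=\sum_ig_{i,\lambda}^2$. Then for $1\le u\le\infty$,*
$$\|\sigma\|_u\le k^{(1/u-1/2)_+}\max\|D\|_u.$$

*Proof.* For $u\ge2$, use $\sigma_\lambda^2\le\mathbb ED_\lambda^2$ and the triangle inequality in $\ell_{u/2}$.

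Let $u<2$. An inequality $GG^*\preceq AA^*$ implies $G=AO$ for a contraction $O$. Hence $g_i=\mathbb E[\omega_iD]$ for a random $\omega\in\mathbb R^k$ with $\mathbb E[\omega\omega^\top]\preceq I$. So $\sigma_\lambda=\mathbb E[D_\lambda\omega^\lambda]$, where $\omega^\lambda$ is the inner product of $\omega$ with a fixed unit vector. In particular,
$$\mathbb E(\omega^\lambda)^2\le1,\qquad |\omega^\lambda|\le\|\omega\|,\qquad \mathbb E\|\omega\|^2\le k.$$
The case $u=1$ follows at once.

Otherwise let $u'$ be the conjugate exponent, and take $w\ge0$ with $\|w\|_{u'}=1$. Two applications of Hölder's inequality give
$$\sum_\lambda w_\lambda\sigma_\lambda\le\max\|D\|_u\ \mathbb E\Big[\|\omega\|^{1-2/u'}\Big(\sum_\lambda w_\lambda^{u'}(\omega^\lambda)^2\Big)^{1/u'}\Big]\le k^{1/2-1/u'}\max\|D\|_u.\qquad∎$$

**Lemma C.2 (sparse imitation of a shift).** *For each integer $L\ge1$ there is $c_L\in(0,1]$ with the following property. Given $0\le\bar x\le c_L$, there are random variables $\zeta$ and $(\vartheta_x)_{|x|\le\bar x}$ on $\{-L,\dots,L\}$ such that:*

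- *$\zeta$ is symmetric;*
- *$\vartheta_x-x$ and $\zeta$ have the same first $2L$ moments;*
- *$\mathbb P(\vartheta_x\ne0)\lesssim_L\bar x$.*

*Proof.* Let $P_i$ be the Lagrange polynomials for these nodes, and let $A$ be a common Lipschitz constant on $[-L-1,L+1]$. Let $\zeta$ give mass $A\bar x$ to each nonzero node and the rest to zero. Set $\mathbb P(\vartheta_x=i)=\mathbb EP_i(\zeta+x)$.

These numbers sum to one and differ from $\mathbb P(\zeta=i)$ by at most $A\bar x$. They are nonnegative if $(2L+1)A\bar x\le1$. The moments match because interpolation is exact in degree $2L$. ∎

### C.2 Extracting a Hypercube

Fix $\delta>0$. We work along a subsequence on which $\mathcal R_n^L=n^{-b+o(1)}$. By Proposition 3.1, there is $\Sigma\preceq\mathbb E[D\otimes D]$ with trace $n^{-b+o(1)}$ and $\|T\Sigma T^*\|\le1/n$.

By (W1), its eigenvalues satisfy $\sum_{i>k}\mu_i\lesssim k^{-2t}$. So the first $n^{b/(2t)+o(1)}$ of them carry half the trace. Comparison with the harmonic series gives an index $k'\le n^{b/(2t)+o(1)}$ such that $\mu:=\mu_{k'}$ satisfies
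$$k'\mu\ge n^{-b-o(1)},\qquad\text{and hence}\qquad \mu\ge n^{-1-o(1)}.\tag{8}$$
The second bound uses $b\le b_0$.

Let $\Pi$ project onto the levels with $J^{2t}\le n^{1+\delta}/k'$. Choose an orthonormal basis $(e_i)$ of the span of the top $k'$ eigenvectors that diagonalizes the form $\|(I-\Pi)\,\cdot\|^2$. Since $\mu\sum_ie_i\otimes e_i\preceq\Sigma$,
$$\mu\sum_i\|(I-\Pi)e_i\|^2\le\mathbb E\|(I-\Pi)D\|^2\lesssim k'n^{-1-\delta}.$$
Keep the $k=\lceil k'/2\rceil$ indices with the smallest summands, and put $g_i=\sqrt\mu\,\Pi e_i$. These functions are orthogonal, and $\|g_i-\sqrt\mu\,e_i\|^2\lesssim n^{-1-\delta}$. For large $n$, therefore,
$$\|g_i\|^2\ge\mu/2,\qquad\|Tg_i\|\le2n^{-1/2},\qquad\sum_ig_i\otimes g_i\preceq\mathbb E[\Pi D\otimes\Pi D].\tag{9}$$

Let $\sigma_\lambda^2=\sum_ig_{i,\lambda}^2$. By (W1), Lemma C.1 with $u=\infty,\bar p,2$, and Hölder's inequality,
$$\|\sigma_J\|_\infty\lesssim J^{-1/2},\qquad \|\sigma_J\|_{\bar p}\lesssim J^{1/\bar p-1/2}\big(k^{\bar\Delta}J^{-\bar s}\wedge J^{-t}\big).$$
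By (5), the last factor is at most $(k\wedge J^{2t})^{\bar\Delta}J^{-\bar s}$. On the retained levels,
$$k\wedge J^{2t}\le k'\wedge(n^{1+\delta}/k')\le n^{\kappa+\delta}.$$
Writing $\beta=\beta_{n^\kappa}$, we conclude that
$$\|\sigma_J\|_{\bar p}\lesssim n^\delta J^{1/\bar p-1/2}\beta(J).\tag{10}$$

### C.3 Constructing the Prior

Let $\tau=\lceil n^{c/2+4\delta/(p\wedge1)}\rceil$ and $N=n\tau^2$. With independent uniform signs $\varepsilon_i$, put
$$G=\tau^{-1}\sum_i\varepsilon_ig_i,\qquad\bar\sigma_\lambda=\tau^{-1}\sigma_\lambda\log n.$$
There are $O(\log n)$ retained levels, containing polynomially many coefficients. By Hoeffding's inequality, with probability $1-o(1)$ we have $|G_\lambda|\le\bar\sigma_\lambda$ for all $\lambda$. Call such signs *good*.

**The case $p\ge1$.** Set $f=G$. For good signs, (10) and Lemma A.1(1) give $f_J\in n^{-\delta}K_J$ on all retained levels. So $f\in\mathcal F$ by (W2).

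**The case $p<1$.** Put $h_J=n^{-\delta}(N\vee J)^{-1/2}$ and fix a large $L$. For good signs, modify each coefficient with $\bar\sigma_\lambda\le c_Lh_J$ independently. Set $f_\lambda=h_J\vartheta_x$, using Lemma C.2 with $x=G_\lambda/h_J$ and $\bar x=\bar\sigma_\lambda/h_J$. In all other cases set $f_\lambda=G_\lambda$.

Given good signs, we have
$$\|f_J\|_\infty\lesssim n^{-\delta}J^{-1/2},\qquad \mathbb E|f_\lambda|^p\lesssim\bar\sigma_\lambda^p\wedge\bar\sigma_\lambda h_J^{p-1}.$$
Sum over the level, using (10) and $\sum_\lambda\bar\sigma_\lambda^p\lesssim J^{1-p}\|\bar\sigma_J\|_1^p$. This gives
$$\frac{\mathbb E\|f_J\|_p^p}{J^{1-p/2-sp}}\lesssim n^\delta\log n\cdot\min\Big\{\Big(\frac{J^s\beta(J)}\tau\Big)^p,\ \frac{J^{sp}\beta(J)}\tau(\sqrt Jh_J)^{p-1}\Big\}.$$
If $J\le N$, the right side is $\lesssim n^{2\delta}(\tau_n(J)/\tau)^p$. If $J>N$, it is $\lesssim n^{2\delta+\kappa/2}/\tau$, because $\bar s\ge sp$. By Lemma A.1(1), both bounds are at most $n^{-2\delta}$. Markov's inequality and (W2) now give $\mathbb P(f\in\mathcal F)=1-o(1)$.

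### C.4 Bounding the Bayes Risk

Draw $N$ observations with structural function $f$. We compare them with observations generated by $G+\zeta^*$. Here $\zeta^*_\lambda$ is $h_J$ times the variable $\zeta$ of Lemma C.2 on the coefficients eligible for modification, and zero elsewhere. These variables are independent of each other and of the signs. For $p\ge1$ we take $\zeta^*=0$, and the two experiments coincide.

For $p<1$, put $A_\lambda^2=\sum_{i\le N}T\psi_\lambda(z_i)^2$. The variable $n^{2\delta}h_J^2A_\lambda^2$ is a sum of independent terms in $[0,C]$ with total mean at most one. By Chernoff's bound, with probability $1-o(1)$ we have $h_JA_\lambda\le n^{-\delta/2}$ for all retained $\lambda$.

Condition on such a design and on good signs. Replace $f_\lambda-G_\lambda$ by $\zeta_\lambda^*$, one coefficient at a time. Each replacement changes the law of the data by at most the total variation distance between
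$$A_\lambda(f_\lambda-G_\lambda)+\mathcal N(0,1)\qquad\text{and}\qquad A_\lambda\zeta^*_\lambda+\mathcal N(0,1).$$
Taylor expansion of the Gaussian density in $L^1$, together with the matched moments, bounds this by $C_Ln^{-\delta L}$. For $L$ large, the sum over $\lambda$ is $o(1)$. So the joint laws of signs and data in the two experiments differ by $o(1)$ in total variation.

In the second experiment, condition on $\zeta^*$ and on all signs but one. By (9), the two remaining laws have divergence $2n\|Tg_i\|^2\le8$. Thus, in the first experiment, every estimator satisfies
$$\mathbb P\big(\varepsilon_i\langle\hat f,g_i\rangle\le0\big)\ge e^{-8}/4-o(1).$$

Given the signs, $f-G$ has independent centered coefficients of size $O(n^{-\delta}N^{-1/2})$. By (8) and (9), $\|g_i\|^2/\tau^2\ge n^{-o(1)}/N$. Chebyshev's inequality therefore gives
$$|\langle f-G,g_i\rangle|\le\|g_i\|^2/(2\tau)$$
with probability $1-o(1)$, uniformly in $i$.

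For each $i$, it follows that with probability bounded away from zero, both $f\in\mathcal F$ and $|\langle\hat f-f,g_i\rangle|\ge\|g_i\|^2/(2\tau)$. Summing over the orthogonal directions $g_i$,
$$\mathcal R_N\ge\inf_{\hat f}\mathbb E\big[1_{\{f\in\mathcal F\}}\|\hat f-f\|^2\big]\gtrsim k\mu\tau^{-2}\ge n^{-b-o(1)}\tau^{-2}.$$
Hence $a\le(b+c+O(\delta))/(1+c+O(\delta))$. Let $\delta\to0$. ∎

## D Proof of Theorem 3.3

The pair $(0,0)$ is realized by taking $Z$ independent of $X$. We assume $a>0$ from now on.

### D.1 Building Blocks

Define the *load* of a countable family $\Phi$ of bounded functions as
$$\sup_x\sum_{\varphi\in\Phi}\|\varphi\|_1|\varphi(x)|.$$

**Lemma D.1 (realization).** *If $\Phi$ has load at most $\frac14$, there is an instrument such that*
$$\|Tf\|^2\ge\tfrac23\sum_{\varphi\in\Phi}\langle\varphi,f\rangle^2\ \text{ for all }f,\qquad \|Tf\|^2\le2\sum_{\varphi\in\Phi}\langle\varphi,f\rangle^2\ \text{ for odd }f.$$

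*Proof.* Discard any zero functions. Let $Z$ take the values $(\varphi,\pm)$ and $0$, with joint density
$$\pi(x,(\varphi,\pm))=\|\varphi\|_1\big(|\varphi(x)|+|\varphi(x^\dagger)|\pm\varphi(x)\big).$$
These terms are nonnegative. Their sum is at most one and is invariant under $x\mapsto x^\dagger$. Assign the remainder to $Z=0$, so that $X$ is uniform.

We have $\|Tf\|^2=\sum_z\langle\pi(\cdot,z),f\rangle^2/\mathbb P(Z=z)$, and $\mathbb P(Z=(\varphi,\pm))/\|\varphi\|_1^2\in[1,3]$. Put $A=\int(|\varphi(x)|+|\varphi(x^\dagger)|)f(x)\,dx$. The two values $(\varphi,\pm)$ together contribute between $\frac23$ and $2$ times $A^2+\langle\varphi,f\rangle^2$. If $f$ is odd, both $A$ and the contribution of $Z=0$ vanish. ∎

**Lemma D.2 (spread subspaces with local checks).** *For each $k=2^j$ there are a matrix $Q$ with $k$ columns and a number $\Gamma\ge1$, with $\Gamma=k^{o(1)}$ as $k\to\infty$, such that the following hold. Let $P$ project onto $(\ker Q)^\perp$.*

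1. *$\operatorname{rank}Q\le k/(2j+2)$, and $\|Px\|\le\|Qx\|$ for all $x$.*
2. *Every row and column of $Q$ has $\ell_1$ norm at most $\Gamma$.*
3. *For all $x$ and all index sets $S$ with $|S|\le k/(4\Gamma^2)$,*
$$\|x\|\le4\Gamma\big(k^{-1/2}\|x_{S^c}\|_1+\|Px\|\big).$$

*Proof.* For $k=1$ take $Q=0$. Otherwise we use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le m<B$, some subspace of $\mathbb R^B$ of codimension at most $m$ satisfies
$$\|x\|\le C\sqrt{\log(eB/m)/m}\,\|x\|_1.$$
In particular, for $0<\delta<1$, some subspace of codimension at most $\delta B$ satisfies $\|x\|\le(C/\delta)B^{-1/2}\|x\|_1$. When $\delta B<1$, the whole space works.

Write $\mathbb R^k$ as a tensor product of $g=\lceil\sqrt j\rceil$ spaces, each of dimension at most $2^g$. Choose such a subspace in each factor, with $\delta=1/(g(2j+2))$. Let $Q_i$ project the $i$th factor onto the complement of its subspace, acting as the identity on the other factors. Let $Q$ stack the $Q_i$.

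The $Q_i$ are commuting projections of rank at most $\delta k$, which gives (1). Their rows and columns have $\ell_1$ norm at most $2^{g/2}$, which gives (2).

The kernel of $Q$ is the tensor product of the chosen subspaces. If the rows of a matrix $x$ satisfy $\|\cdot\|_1\ge A_1\|\cdot\|$ and its columns satisfy $\|\cdot\|_1\ge A_2\|\cdot\|$, Minkowski's inequality gives
$$\|x\|_1\ge A_1\sum_i\|x_{i\cdot}\|\ge A_1\Big(\sum_l\|x_{\cdot l}\|_1^2\Big)^{1/2}\ge A_1A_2\|x\|,$$
where the norms of $x$ are entrywise. Thus $\|x\|\le\Gamma k^{-1/2}\|x\|_1$ on $\ker Q$, with $\Gamma=(C/\delta)^g=k^{o(1)}$.

For general $x$, this yields $\|x\|\le\Gamma k^{-1/2}\|x\|_1+2\Gamma\|Px\|$. Since $\Gamma k^{-1/2}\|x_S\|_1\le\|x\|/2$, part (3) follows. ∎

### D.2 Constructing the Instrument

We reserve disjoint groups of odd basis functions, called *towers*. Each tower has a rank $k$, a radius $r$ and a strength $\varsigma$.

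- If $p<2$ and $b>0$, there is a tower for each $k\in\{1,2^d,4^d,\dots\}$. Set $n_k=k^{1/\kappa}$, $r=n_k^{-b/2}$ and $\varsigma^2=k/(n_kr^2)$. By (7), $\varsigma\le1$.
- If $p<2$ and $b=0$, there is a single tower, with $k=r=1$ and $\varsigma=0$.
- If $p\ge2$, there are no towers.

Tower $k$ has a *floor* for each $J\in\{k,2^dk,4^dk,\dots\}$. Floor $J$ consists of $J$ odd basis functions from level $W_kJ$, where $W_k\asymp\log^2(2k)$ is a power of $2^d$. We take $\sum_kW_k^{-1}$ small enough that all floors can be chosen disjoint, leaving one odd basis function $\psi_J^\circ$ unused in each level.

Fix a tower, and let $Q,P$ be given by Lemma D.2. Arrange the coefficients of a function on floor $J$ in a $k\times M$ matrix $\theta^J$, where $M=J/k$. Norms of such matrices are entrywise. Write $v=\theta^k\in\mathbb R^k$ for the bottom floor, and set
$$\alpha_J=r\wedge\beta_k(J),\qquad\chi_J=(\alpha_J/r)(\log_22M)^{-C_0}.$$
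Lemma A.1(2) gives $\alpha_k=r$ and $\chi_k=1$.

Let $B_J\le k$ be the smallest power of two that is at least $1\vee k\alpha_J^2$. Put $U_J=H_{B_J}\otimes I_{k/B_J}$, where $H_{2^l}$ is the $l$th tensor power of $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Each $U_J$ is symmetric and orthogonal. Define
$$x^J=\chi_JU_JU_kv,\qquad w^J_{il}=\theta^J_{il}-M^{-1/2}x^J_i.$$

We use the following families of linear functionals, identified with the functions that represent them.

1. *Links:* for each floor, the entries of $w^J$.
2. *Checks:* for each floor, the entries of $Q\theta^J$.
3. *Direct tests:* for each tower, the entries of $\varsigma v$.
4. *Single tests:* for each level, $\rho_J^{1/a-1}\psi_J^\circ$, where $\rho_J=J^{1/p-1/2-s}\wedge J^{-1/2}$ is the largest coordinate allowed in $K_J$.
5. *Plain tests:* for each level, all remaining basis functions.

By (6), families of types 3–5 have bounded load, and each family of checks has load $O(\Gamma^2)$.

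For the links, the rows and columns of $\chi_JU_JU_k$ have $\ell_1$ norm $\chi_J\sqrt{B_k/B_J}$, and
$$\chi_J^2\frac{B_k}{B_J}\le2\,\frac{\alpha_J^2}{r^2}\cdot\frac{1\vee kr^2}{1\vee k\alpha_J^2}\le2.$$
Each link therefore has $L^1$ norm $O((W_kJ)^{-1/2})$. The sum of their absolute values is $O(\sqrt{W_kJ}+\sqrt M\sqrt{W_kk})=O(\sqrt{W_kJ})$. So each family of links has bounded load.

Assign the index $J=k$ to direct tests. There are then $O(\log2J)$ families with index $J$. Multiply each by a weight in $(0,1]$ of size $J^{-o(1)}$, so that the total load is at most $\frac14$. Lemma D.1 now defines the instrument.

### D.3 Lower Bounds

The functions $\pm C^{-1}\rho_J\psi_J^\circ$ are odd and lie in $\mathcal F$. Their images under $T$ have norm $O(\rho_J^{1/a})$. Taking $\rho_J\asymp n^{-a/2}$ and applying the testing bound gives $\mathcal R_n\gtrsim n^{-a}$. When $p\ge2$, this is also the required bound on $\mathcal R_n^L$.

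Let $p<2$. Take the first tower with $n_k\ge n$, or the only tower if $b=0$. For $v\in\mathbb R^k$, let $\Psi v$ be the function whose coefficients vanish outside this tower, with bottom floor $v$ and all $w^J=0$. Define
$$V=\{v:QU_JU_kv=0\text{ for all }J\}.$$
Since $B_J$ takes at most $\log_2k+1$ values, $\dim V\ge k/2$. For $v\in V$, the odd function $\Psi v$ is annihilated by all tests except the direct ones. Hence $\|T\Psi v\|\le\sqrt2\,\varsigma\|v\|$.

Let $\Psi'$ keep finitely many floors, including the bottom one, with $\|\Psi-\Psi'\|\le n^{-1/2}$. Put $D_i=r\Psi'U_ke_i$, where $(e_i)$ is the standard basis of $\mathbb R^k$. Apart from the factor $(\log_22M)^{-C_0}$, floor $J$ of $D_i$ has $MB_J$ nonzero entries, each of size
$$\alpha_J(MB_J)^{-1/2}\le J^{-1/2}.$$
Their $\ell_{\bar p}$ norm is
$$J^{\bar\Delta}\alpha_J(B_J/k)^{\bar\Delta}\lesssim J^{\bar\Delta}\big(\alpha_Jk^{-\bar\Delta}\vee\alpha_J^{1+2\bar\Delta}\big)\le J^{\bar\Delta-\bar s},$$
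by the definition of $\beta_k$ and (5). Thus (W2) and (W3) give $D_i\in A\operatorname{conv}\mathcal F$ with $A=C\log^C(2k)$.

With $P_V$ the projection onto $V$, the operator
$$\Sigma=\frac{r^2}{A^2k}\Psi'P_V\Psi'^*\preceq\frac1{A^2k}\sum_iD_i\otimes D_i$$
is admissible. It satisfies $\|T\Sigma T^*\|\lesssim1/n$ and $\operatorname{tr}\Sigma\ge r^2/(2A^2)$. Proposition 3.1 gives $\mathcal R_n^L\gtrsim r^2/A^2$. This equals $n^{-b-o(1)}$ when $b>0$, and it is a positive constant when $b=0$.

### D.4 Upper Bound for Linear Estimators

Write $\lessapprox$ for inequality up to a factor $n^{o(1)}$, uniformly over indices $k,J\le n^{C_1}$. Here $C_1$ is a sufficiently large constant. For a $k\times M$ matrix $\theta$, put $\bar\theta=M^{-1/2}\sum_l\theta_{\cdot l}$.

Let $\mathcal L_n$ contain the unweighted tests with index $J\le n^{C_1}$, together with the entries of $\bar w^J$ and $P\bar\theta^J$ for those floors. This list has polynomial size. By Lemmas D.1 and D.2(1) and Cauchy–Schwarz, each $\ell\in\mathcal L_n$ satisfies $|\ell(f)|\lessapprox\|Tf\|$. The Riesz representation theorem gives
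$$\ell(f)=\langle h_\ell,Tf\rangle\qquad\text{with}\qquad\|h_\ell\|\lessapprox1.\tag{11}$$

We now show $\mathcal V_n\lessapprox n^{-b}$, which is trivial if $b=0$. Let $\Sigma$ be feasible for $\mathcal V_n$, and consider a centered Gaussian function with covariance $\Sigma$. By (11), each $\ell\in\mathcal L_n$ has variance $\lessapprox1/n$. By (W1), level $J$ has expected squared norm $\lesssim J^{-2t}$.

Levels above $n^{1/(2t+1)}$ therefore contribute $O(n^{-b_0})$ to $\operatorname{tr}\Sigma$. In the remaining levels, the plain coefficients and the matrices $w^J$ contribute $\lessapprox n^{-b_0}$. The coefficient of $\psi_J^\circ$ has variance
$$\lessapprox\rho_J^2\wedge\big(\rho_J^{2-2/a}/n\big)\le n^{-a}.\tag{12}$$

Since $\|\theta^J\|\le\|v\|+\|w^J\|$, it remains to bound $\mathbb E\|v\|^2$ for each of $O(\log n)$ towers.

- If $n_k\le n$, the direct tests give $\mathbb E\|v\|^2\lessapprox k/(n\varsigma^2)=n_k^{1-b}/n\le n^{-b}$.
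- If $k\ge n^{b/(2t)}$, then $\mathbb E\|v\|^2\lesssim k^{-2t}\le n^{-b}$.
- Otherwise take the largest floor $J\le n^{b/(2t)}$. Lemma A.1(2), applied at $n_k>n$, gives $\alpha_J=r$. Hence
$$\mathbb E\|v\|^2\lessapprox\mathbb E\|\theta^J\|^2+\mathbb E\|w^J\|^2\lessapprox J^{-2t}+J/n\lesssim n^{-b}.$$

Proposition 3.1 now gives $\mathcal R_n^L\le n^{-b+o(1)}$.

### D.5 Upper Bound for the Adaptive Estimator

By (11), $\ell(f_{\rm str})=\mathbb E[h_\ell(Z)Y]$, and $h_\ell(Z)Y$ has variance $\lessapprox1$. Let $\hat\ell$ be the median of its averages over $C\log n$ disjoint groups of equal size. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$,
$$\max_{\ell\in\mathcal L_n}|\hat\ell-\ell(f_{\rm str})|\lessapprox n^{-1/2}.$$

Let $\hat f$ minimize $\max_{\ell\in\mathcal L_n}|\hat\ell-\ell(f)|$ over a finite $n^{-1}$-net contained in $\mathcal F$. On the event above, $D=\hat f-f_{\rm str}$ satisfies the hypothesis of the next lemma. Off that event, the loss is at most $4$. The lemma therefore gives $\mathcal R_n\le n^{-a+o(1)}$ and completes the proof of Theorem 3.3.

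**Lemma D.3.** *Suppose $D\in C\mathcal F$ and $|\ell(D)|\le\epsilon$ for all $\ell\in\mathcal L_n$, where $\epsilon=n^{-1/2+o(1)}$. Then $\|D\|^2\lessapprox n^{-a}$.*

*Proof.* **Reduction to the bottom floors.** Levels above $n^{1/(2t)}$ contribute $O(1/n)$. The single tests are handled as in (12). For $p\le2$, the coefficients $\theta$ of $D$ in any remaining level or floor $J$ satisfy
$$\sum_\lambda(\theta_\lambda^2\wedge\epsilon^2)\lessapprox\frac Jn\wedge J^{1-p/2-sp}n^{p/2-1}\le n^{-a_0}.\tag{13}$$
Indeed, the two terms agree at $J=n^{1/(2s+1)}$, and the second decreases in $J$ because $s>\Delta$. For $p>2$, use the bound with $p=2$. This handles the plain coefficients.

On a floor, an entry with $|\theta^J_{il}|>2\epsilon$ satisfies $|\theta^J_{il}|\le2M^{-1/2}|x_i^J|$. Hence $\|\theta^J\|^2\lessapprox\|v\|^2+n^{-a_0}$. Only $O(\log^2n)$ floors are involved. It suffices to prove $\|v\|^2\lessapprox n^{-a}$ for each tower.

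**Towers with $k\ge n^{1/(2s+1)}$.** Apply Lemma D.2(3) to $v$, with $S=\{i:|v_i|^p>4\Gamma^2\|v\|_p^p/k\}$. This gives
$$\|v\|\lessapprox k^{-s}+\|Pv\|.$$
Put $e^2=\|v\|_p^p\epsilon^{2-p}$. As in (13), $e^2\lessapprox n^{-a_0}$.

At most $e^2/\epsilon^2$ entries of $v$ exceed $\epsilon$ in size, and the other entries have Euclidean norm at most $e$. Since $\|Pv\|_\infty\le\epsilon$,
$$\|Pv\|^2=\langle v,Pv\rangle\le2e\|v\|.$$
It follows that $\|v\|^2\lessapprox k^{-2s}+e^2\lessapprox n^{-a_0}$.

**A bound from each floor.** Fix a floor $J\le n^{C_1}$ and put $\varrho=J^{-s-1/2}$. Let $S$ be the set of rows with $\|\theta^J_{i\cdot}\|_p^p>4\Gamma^2\|\theta^J\|_p^p/k$. For $i\notin S$,
$$M^{-1}\sum_l|\theta^J_{il}|^p\lessapprox\varrho^p.$$
Some entry of this row is therefore $\lessapprox\varrho$ in size. Entries in one row differ by at most $2\epsilon$, so all of them are $\lessapprox\varrho+\epsilon$ in size. Using this when $p<1$, and Jensen's inequality when $p\ge1$, we obtain
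$$|\bar\theta_i^J|\lessapprox\sqrt M\,\varrho\,(1+\epsilon/\varrho)^{(1-p)_+}.$$

Now $x^J=\bar\theta^J-\bar w^J$, so $|x_i^J|\le|\bar\theta_i^J|+\epsilon$ and $\|Px^J\|\le2\sqrt k\,\epsilon$. Apply Lemma D.2(3) to $x^J$, whose norm is $\chi_J\|v\|$. This yields
$$\|v\|\lessapprox\frac r{\alpha_J}E(J,n),\qquad E(J,n)=\max\Big\{\sqrt{\frac kn},\ J^{-s},\ J^{-s}\Big(\frac{J^{s+1/2}}{\sqrt n}\Big)^{(1-p)_+}\Big\}.\tag{14}$$

**Choosing the floor when $b=0$.** Here $k=r=1$ and $\alpha_J=J^{-\bar s}$. Taking $J\asymp n^{1/(2s+1)}$ gives
$$\|v\|^2\lessapprox n^{-2(s-\bar s)/(2s+1)}=n^{-a^*(0)}\le n^{-a}.$$

**Choosing the floor when $b>0$.** Put $N=n_k^{1+c}$. If $n\ge N$, the direct tests give
$$\|v\|^2\lessapprox n_k^{1-b}/n\le N^{1-a}/n\le n^{-a},$$
because $a\le(b+c)/(1+c)$.

The remaining range is $k^{2s+1}\le n\le N$. For this fixed tower, define
$$F(J,n)=n^ar^2E(J,n)^2/\alpha_J^2,$$
allowing real $J\ge k$. The function $\log F$ is a maximum of affine functions of $(\log J,\log n)$, so it is convex.

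At one endpoint, $E(k,k^{2s+1})=k^{-s}$ and $\alpha_k=r$. Since $a\le a_0$, this gives $F(k,k^{2s+1})\le1$.

At the other endpoint, take $J_1=n_k^\iota$ from Lemma A.1(2), so that $\alpha_{J_1}=\beta_k(J_1)$. Each of the three terms in $E(J_1,N)$ is at most $\beta_k(J_1)n_k^{-c/2}$. For the first term, this follows from $\beta_k(J_1)^2\ge k/n_k$. For the other two, it is a rearrangement of $\tau_{n_k}(J_1)=n_k^{c/2}$. Hence
$$F(J_1,N)\le N^an_k^{-b-c}\le1.$$

By convexity, every $n$ in the range has some $J\in[k,J_1]$ with $F(J,n)\le1$. Rounding $J$ down to a floor changes $F$ by a constant factor. Also $J_1=k^{\iota/\kappa}\le n^{C_1}$ when $C_1$ is large enough. So (14) gives $\|v\|^2\lessapprox n^{-a}$. ∎
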